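\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[round]{natbib}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\cN}{{\cal N}}
\newcommand{\one}{{\bf 1}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A noise threshold for data-dependent generalization bounds\\
for least-norm interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartlett and Long showed that a generalization bound that sees only the
fitted model must sometimes be very loose for the least-norm interpolant.
We determine how far this failure extends to bounds that may use the whole
training sample. For the truncated squared loss, the answer is governed by
$n\sigma^2$, the sample size times the noise variance. For every small
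$\sigma$, every bound that is valid for Gaussian data overshoots by order
$\min\{1,(n\sigma^2)^{-1/2}\}$ on some Gaussian distribution. When
$n\sigma^2\to0$, it can be made vacuous while the risk tends to zero.
Conversely, we construct a bound that is valid for every distribution and
every sample size, and that attains this rate on the hard instances.
Provided that the risk and its variance term stay bounded, it comes within
a factor $\sqrt{\log(n\sigma^2)}$ of the rate for all centered Gaussian
inputs, and it is asymptotically exact for arbitrary inputs once
$n\sigma^2\to\infty$.
\end{abstract}

\section{Introduction}

A linear predictor can fit noisy labels exactly and still predict almost
optimally. The conditions under which the least-norm interpolant does this
are stated in terms of the population covariance \citep{BLLT20}, which the
learner does not know. It is natural to ask whether the learner can tell,
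from what it observes, that interpolation has succeeded.

Two-sided uniform convergence cannot provide such a guarantee
\citep{NK19,NDR20,ZSS20}. Uniform convergence over low-norm interpolants
can \citep{KZSS21}, but that bound assumes Gaussian data and involves the
population covariance. \citet{BL21} ruled out a whole class of bounds,
however they are proved. They considered bounds on the excess risk that
depend only on the fitted model, the sample size and the confidence level,
that are valid for all sub-Gaussian distributions of unit scale, and that
satisfy a weak monotonicity condition. For most sample sizes, any such bound
stays above a constant on a distribution where the excess risk vanishes.
Their proof uses two distributions that lead to the same law of the fitted
model. The samples themselves are easy to tell apart, since only one of them
contains repeated inputs. So the argument leaves open whether a bound that
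inspects the sample can do better.

The known obstacles to such bounds concern other settings.
\citet{GNSW23,GNSW24} showed that classifiers with an inductive bias towards
parities, or towards other nearly orthogonal families, have no tight bounds.
\citet{KB23} and \citet{LB24} showed that the stability and the expected
risk of an algorithm are hard to test when the algorithm is a black box.
Neither line of work constrains a bound designed for least-norm regression.
On the positive side, cross-validation is consistent for ridgeless
regression in random matrix models \citep{HMRT22,PWRT21,HX23}, and for
algorithms that are assumed to be stable \citep{RW78,BE02,ALS23}. These
results do not give bounds that remain valid when their assumptions fail,
and least squares can be unstable: \citet{BCRT21} observed that the
jackknife breaks down when the dimension is close to the sample size.

In this paper, we show that there is a threshold at noise variance
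$\sigma^2\asymp1/n$. Below it, the failure found by Bartlett and Long
extends to every function of the sample. It occurs at every large sample
size, it needs no monotonicity condition, and it occurs even if the bound is
only required to be valid for jointly Gaussian data. Above the threshold,
every valid bound still loses an amount of order $(n\sigma^2)^{-1/2}$, as if
it had a test set of only $n\sigma^2$ examples. We then show that these
lower bounds cannot be improved, by constructing a corrected leave-one-out
bound whose validity needs no assumption at all. In particular, benign
overfitting at a constant noise level can always be certified from the
training sample.

The lower bounds hold both for the squared loss and for its truncation at a
fixed level. The matching upper bound is for the truncated loss. Some such
restriction is unavoidable for a bound that is valid for all distributions,
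because an event too rare to be seen can carry an arbitrarily large loss
\citep{BS56}. The failure in \citep{BL21} is of a different kind: it comes
from errors of constant size on a constant fraction of the test points.

Here is the idea behind the lower bounds. Suppose that one of $d\le n$
features is informative, and add to it a large random linear combination of
the others. This does not affect least squares, but it hides all except
$m=n-d+1$ dimensions of the informative column. The excess risk is about
$n\sigma^2/m$, so the algorithm does reasonably well with
$m\approx n\sigma^2$, and the bound then has only $m$ numbers from which to
judge the noise. For the upper bound, noise forces an interpolant with
bounded variance to give a typical label a weight of order at most
$(n\sigma^2)^{-1/2}$. The difficulty is that a valid bound may not assume
this, and must also cope with distributions whose samples only look stable.
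We show that the effect of an example $b$ on the loss at an example $a$ is
controlled by a ratio $v_b/v_a$ of residual sizes. This ratio can be huge,
but it cancels against the effect of $a$ on $b$, and the variance of the
leave-one-out estimate involves only the product of the two effects.

\section{Preliminaries and main results}

An example is a pair $z=(x,y)\in\ell_2\times\R$. For a sample
$S=(z_1,\ldots,z_n)$, let $h_S$ be the linear function of least norm among
those that minimize the squared error on $S$. For a distribution $P$, define
the {\em risk} and the {\em truncated risk} by
\[
R_P(h)=\E(y-h(x))^2,\qquad L_P(h)=\E\min\{1,(y-h(x))^2\},
\]
and let $R_P^*$ be the least risk of any measurable function. Other
truncation levels are obtained by rescaling the labels.

A {\em data-dependent bound} is any measurable function $\epsilon(S,\delta)$.
It is {\em valid} for a class of distributions if, for every $P$ in the
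class, every $n$ and every $\delta\in(0,1)$,
\[
\Pr_{S\sim P^n}\left[L_P(h_S)\le\epsilon(S,\delta)\right]\ge1-\delta.
\]
Its {\em slack} is $\epsilon(S,\delta)-L_P(h_S)$. Valid bounds on $R_P(h_S)$
and on $R_P(h_S)-R_P^*$ are defined in the same way. We call $P$ a
{\em unit Gaussian} if $(x,y)$ is a centered, finite-dimensional Gaussian
vector whose covariance is nonsingular and has operator norm at most $1$.
These distributions are innocuous in the sense of \citet{BL21}.

The prediction is linear in the labels, $h_S(x)=\sum_i\gamma_i(x,S)y_i$, with
weights that depend only on the inputs. Its variance given the inputs is
\[
V_S(x)=\sum_i\gamma_i(x,S)^2\,\Var(y\mid x_i).
\]
We say that $S$ is {\em $B$-good} if $R_P(h_S)\le B$ and $\E_xV_S(x)\le B$.
The second quantity is the variance term in the bias-variance decomposition.
It is at most the excess risk averaged over the training labels.

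Our first result is that, with little noise, every bound can be made vacuous.

\begin{theorem}\label{t:fail}
There is a constant $c_1$ for which the following holds. Let $\epsilon$ be
valid for unit Gaussians, and let $n\ge2$, $0<\delta\le1/10$ and
$0<\sigma\le1/2$. Then there is a unit Gaussian $P$ with
$\Var(y\mid x)=\sigma^2$ such that, with probability at least $3/4$, $h_S$
fits $S$ exactly, $S$ is $c_1n\sigma^2$-good, and yet
\[
\epsilon(S,\delta)\ge1-c_1/\sqrt n.
\]
If $\epsilon$ is instead a valid bound on $R_P(h_S)$ or on $R_P(h_S)-R_P^*$,
the last conclusion becomes $\epsilon(S,\delta)\ge n/c_1$.
\end{theorem}

For instance, with $\sigma=1/n$, the excess risk is $O(1/n)$ and the bound on
it is $\Omega(n)$. The second result concerns larger noise.

\begin{theorem}\label{t:rate}
There is a constant $c_2$ for which the following holds. Let $\epsilon$ be
valid for unit Gaussians, and let $0<\delta\le1/10$, $0<\sigma\le1/c_2$ and
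$n\sigma^2\ge c_2$. Then, in every sufficiently large dimension, there is a
unit Gaussian $P$ with $\Var(y\mid x)=\sigma^2$ such that, with probability
at least $3/4$, $h_S$ fits $S$ exactly, $S$ is $c_2$-good,
$\Pr_x[V_S(x)>3]\le c_2/(n\sigma^2)$, and
\[
\epsilon(S,\delta)-L_P(h_S)\ge\frac1{c_2\sqrt{n\sigma^2}}.
\]
The same holds for valid bounds on $R_P(h_S)$, with $R_P$ in place of $L_P$.
\end{theorem}

To describe the matching bound, define, for an example $z=(x,y)$ and a
sample $U$,
\[
r(z,U)=y-h_U(x),\qquad N(z,U)=\Big(1+\sum_i\gamma_i(x,U)^2\Big)^{1/2}.
\]
We write $U+z$ and $U-z$ for adding and removing one example. Let
$r_i=r(z_i,S-z_i)$ and $N_i=N(z_i,S-z_i)$. When the Gram matrix $K$ of the
inputs is invertible, these are $r_i=(K^{-1}Y)_i/(K^{-1})_{ii}$ and
$N_i^2=(K^{-2})_{ii}/(K^{-1})_{ii}^2$, where $Y$ is the vector of labels.
For a parameter $\Lambda\ge1$, put $\tau=\Lambda/\sqrt n$ and
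\begin{align*}
\hat p(S)&=\frac1n\sum_{i=1}^n
 \min\Big\{\frac1\tau,\ \max\Big\{1,\,r_i^2,\,\frac{N_i^2}{\Lambda^2}\Big\}\Big\},\\
\epsilon_\Lambda(S,\delta)&=\frac1n\sum_{i=1}^n
 \min\Big\{1,\ \max\Big\{r_i^2,\,\frac{N_i}\Lambda-1\Big\}\Big\}
 +\frac{c_3\,\tau\,\hat p(S)^2}{\delta^{3/2}}.
\end{align*}
If $\tau>1/4$, we set $\epsilon_\Lambda=1$ instead.

\begin{theorem}\label{t:upper}
There are constants $c_3,c_4$ for which the following hold.
\begin{enumerate}
\item[(a)] For every $\Lambda\ge1$, the bound $\epsilon_\Lambda$ is valid for
all distributions.
\item[(b)] Let $0<\sigma\le1$, $B\ge1$, $u\ge1$ and $\Lambda^2=1+u/\sigma^2$.
Suppose that $\Var(y\mid x)\ge\sigma^2$ almost surely. Then, with probability
at least $1-2\delta$, if $S$ is $B$-good,
\[
\epsilon_\Lambda(S,\delta)-L_P(h_S)\le\Pr_x[V_S(x)>u]
 +\frac{c_4B^2}{\delta^{7/2}}\sqrt{\frac u{n\sigma^2}}.
\]
\end{enumerate}
\end{theorem}

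For fixed $B$ and $\delta$, and $n\sigma^2\ge2$, part (b) has the following
consequences for $B$-good samples.
\begin{itemize}
\item For samples with $\Pr_x[V_S(x)>3]=O((n\sigma^2)^{-1/2})$, the choice
$u=3$ gives slack $O((n\sigma^2)^{-1/2})$. So Theorem~\ref{t:rate} is sharp up
to a constant factor.
\item If $x$ is a centered Gaussian with any covariance, then $V_S(x)$ is a
nonnegative combination of $\chi_1^2$ variables with total weight at most $B$.
Jensen's inequality gives $\E_x\exp(V_S(x)/(4B))\le\sqrt2$, so
$u=2B\log(n\sigma^2)$ gives slack $O(\sqrt{\log(n\sigma^2)/(n\sigma^2)})$.
\item For arbitrary inputs, Markov's inequality and $u=(n\sigma^2)^{1/3}$ give
slack $O((n\sigma^2)^{-1/3})$.
\end{itemize}
Together with Theorem~\ref{t:rate}, this shows that, for any fixed $B\ge c_2$
and $\delta\le1/10$, vanishing slack on $B$-good samples, uniformly over
distributions with noise variance at least $\sigma^2$, is possible if and only
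if $n\sigma^2\to\infty$. (If $n\sigma^2<c_2$, apply Theorem~\ref{t:rate} with
noise variance $c_2/n$.)

The noise level need not be known. The minimum of
$\epsilon_{\Lambda_j}(S,\delta/(j(j+1)))$ over those $j\ge1$ with
$\Lambda_j=2^{-j}\sqrt n\ge1$ is valid by a union bound, and it loses only a
power of $\log(n\sigma^2)$ in each of the three rates. We do not know whether
the second and third rates can be improved to $(n\sigma^2)^{-1/2}$, and we
have not optimized the dependence on $B$ and $\delta$.

Throughout, $C$ denotes an absolute constant that may change from line to line.

\section{Proof of Theorem~\ref{t:fail}}

Both lower bounds use the following family. Fix $d\le n$ and put $m=n-d+1$.
Let $w\sim\cN(0,I_{d-1})$ and $y,\zeta\sim\cN(0,1/2)$ be independent. For
$\nu,\kappa>0$, $s\ne0$ and $\beta\in\R^{d-1}$, set
\begin{equation}\label{e:family}
x=\kappa\,\big(w,\ s(y+\nu\zeta)+\beta\cdot w\big)\in\R^d.
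\end{equation}
Then $\Var(y\mid x)=\nu^2/(2(1+\nu^2))$. Let $\nu_0$ be the value of $\nu$ for
which this equals $\sigma^2$, so that $\nu_0\le2\sigma$. We will use two values
of $\nu$ and a bounded set of pairs $(s,\beta)$. We always choose one $\kappa$
so small that all the resulting distributions are unit Gaussians.

For a sample of size $n$, let $W\in\R^{n\times(d-1)}$ and $Y,Z\in\R^n$ collect
the values of $w$, $y$ and $\zeta$. Let $\Pi$ be the projection onto the
orthogonal complement of the columns of $W$, which has rank $m$ almost surely.
The design has full column rank, so invertible linear maps of $x$ do not affect
the predictions of $h_S$. In particular, the risk does not depend on $\kappa$,
$s$ or $\beta$. Given $S$, the error on a test example is a centered Gaussian,
so
\[
L_P(h_S)=\Phi(R_P(h_S)),\qquad
\text{where }\Phi(t)=\E_{g\sim\cN(0,1)}\min\{1,tg^2\}.
\]
The function $\Phi$ has a positive continuous derivative on $(0,\infty)$, and
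$\Phi(t)\ge1-t^{-1/2}$.

The first lemma is the classical calculation behind Hotelling's $T^2$
distribution.

\begin{lemma}\label{l:hotelling}
Let $P$ be a unit Gaussian with $d\le n$ inputs and noise variance $\sigma^2$.
Then $R_P(h_S)-\sigma^2$, and $V_S(x)$ for an independent $x$, are each
distributed as $\sigma^2\chi_d^2/\chi_m^2$, with independent numerator and
denominator.
\end{lemma}
\begin{proof}
After whitening the inputs, each has the law of
$\sigma^2g^\top(G^\top G)^{-1}g$, where $G\in\R^{n\times d}$ and $g\in\R^d$ have
independent standard normal entries. Given $g$, rotation invariance shows that
$\|g\|^2/(g^\top(G^\top G)^{-1}g)$ is distributed as the squared distance from
one column of $G$ to the span of the others, which is $\chi_m^2$.
\end{proof}

Next we use a nearly translation-invariant prior to hide part of the last
column. This is the device behind the Hunt--Stein theorem
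\citep[see][]{LR05}.

\begin{lemma}\label{l:mask}
Let $\Xi$ be a random element that determines $W$ and a vector $q\in\R^n$. Let
$\beta$ be uniform on $[-M,M]^{d-1}$ and independent of $\Xi$. As $M\to\infty$,
the total variation distance between the laws of $(\Xi,\,q+W\beta)$ and
$(\Xi,\,\Pi q+W\beta)$ tends to zero.
\end{lemma}
\begin{proof}
We have $q+W\beta=\Pi q+W(\beta+W^+q)$, where $W^+$ is the pseudoinverse. Given
$\Xi$, the distance is therefore at most $\min\{1,\|W^+q\|_1/(2M)\}$. Apply
dominated convergence.
\end{proof}

To prove the theorem, take $d=n$, so that $m=1$ and $h_S$ fits $S$ exactly. Let
$\nu_1=1$. Draw $s$ with a uniformly random sign and with $\log|s|$ uniform on
$[-M_0,M_0]$, and draw $\beta$ as in Lemma~\ref{l:mask}.

Let $e$ be a unit vector, determined by $W$, that spans the range of $\Pi$. Then
$\Pi(Y+\nu Z)=te$ for a scalar $t$ that is almost surely nonzero. For fixed $t$,
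the laws of $st$ and $s$ are within total variation distance
$|\log|t||/(2M_0)$. Choose $M_0$ large, and then $M$ large. By
Lemma~\ref{l:mask}, for both $\nu=\nu_0$ and $\nu=\nu_1$, the law of the sample,
averaged over $(s,\beta)$, is within $0.01$ of the law of
\[
\big(\kappa W,\ \kappa(se+W\beta),\ Y\big).
\]
This law does not involve $\nu$. So the two averaged laws are within $0.02$ of
each other.

Under $\nu_1$ the noise variance is $1/4$, and Lemma~\ref{l:hotelling} gives
$R_P(h_S)-R_P^*\ge n/C$ with probability $0.99$. By validity,
$\epsilon(S,\delta)\ge\Phi(n/C)\ge1-\sqrt{C/n}$ with probability at least
$0.89$. The same event has probability at least $0.87$ under the averaged law
for $\nu_0$, and hence for some fixed $(s,\beta)$. Let $P$ be the corresponding
distribution. For a bound on the risk or on the excess risk, the same argument
applies to the event $\epsilon(S,\delta)\ge n/C$.

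It remains to check that $S$ is good. Lemma~\ref{l:hotelling} gives
$R_P(h_S)\le Cn\sigma^2$ with probability $0.99$. Since $V_S(x)$ is a nonnegative
Gaussian quadratic form, $\E_xV_S(x)^2\le3(\E_xV_S(x))^2$. The Paley--Zygmund
inequality then gives, for every $\lambda>0$,
\[
\Pr_S[\E_xV_S(x)>2\lambda\sigma^2]\le12\,\Pr_{S,x}[V_S(x)>\lambda\sigma^2]
=12\,\Pr[\chi_n^2/\chi_1^2>\lambda].
\]
This is at most $0.01$ for $\lambda=Cn$. All the conclusions thus hold together
with probability at least $0.85$.

\section{Proof of Theorem~\ref{t:rate}}

We use \eqref{e:family} with $s=1$, $m=\lceil n\sigma^2\rceil$ and $d=n-m+1$.
Taking $c_2$ large makes $m$ as large, and $\sigma$ and $m/n$ as small, as we
need. Put
\[
\alpha=\frac1{20\sqrt m},\qquad \nu_1=(1+\alpha)\nu_0.
\]
Since $d<n$, least squares does not yet interpolate. We will repair this by
appending features of small variance.

The risk fluctuates from sample to sample on the same scale as the change from
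$\nu_0$ to $\nu_1$, so we compare the two risks sample by sample. Define
\[
Z_\parallel=(I-\Pi)Z,\qquad Q=\nu\,\Pi Z,\qquad \Xi=(W,Y,Z_\parallel,Q).
\]
In the regression of $Y$ on $(W,Y+\nu Z)$, the coefficient of the last column is
\[
t=\frac{\langle\Pi Y+Q,\Pi Y\rangle}{\|\Pi Y+Q\|^2},
\]
and the other coefficients are $W^+((1-t)Y-t\nu Z_\parallel)$. Hence
$R_P(h_S)=\rho(\nu)^2$, where
\[
\rho(\lambda)=\Big(\tfrac12(1-t)^2+\tfrac12t^2\lambda^2
 +\big\|W^+((1-t)Y-t\lambda Z_\parallel)\big\|^2\Big)^{1/2}.
\]
The function $\rho$ is determined by $\Xi$. It is the norm of an affine function
of $\lambda$, so it is convex.

\begin{lemma}\label{l:gap}
Under $\nu_0$, with probability at least $0.99$, we have
$3/4\le\rho(\nu_0)\le5/4$ and $\rho(\nu_1)\ge\rho(\nu_0)+\alpha/2$.
\end{lemma}
\begin{proof}
As $m\to\infty$ and $\sigma\to0$, we have $\sigma^2d/m\to1$, so
Lemma~\ref{l:hotelling} shows that $\rho(\nu_0)\to1$ in probability. Also,
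\[
\rho(0)^2=(1-t)^2\big(\tfrac12+\|W^+Y\|^2\big),\qquad
1-t=\frac{\langle\Pi Y,Q\rangle+\|Q\|^2}{\|\Pi Y+Q\|^2}.
\]
Here $\E\langle\Pi Y,Q\rangle^2=m\nu_0^2/4$ and $\E\|Q\|^2=m\nu_0^2/2$, the
denominator is distributed as $\frac12(1+\nu_0^2)\chi_m^2$, and
$\E\|W^+Y\|^2=(d-1)/(2(m-1))\le1/\sigma^2$. By the inequalities of Markov and
Chebyshev, $\rho(0)^2\le C(1/m+\sigma^2)$ with probability $0.995$. So, for large
$c_2$, with probability $0.99$ we have both $3/4\le\rho(\nu_0)\le5/4$ and
$\rho(0)\le1/4$. Convexity gives
$\rho(\nu_1)-\rho(\nu_0)\ge\alpha(\rho(\nu_0)-\rho(0))\ge\alpha/2$.
\end{proof}

\begin{lemma}\label{l:close}
Draw $\beta$ as in Lemma~\ref{l:mask}, with $M$ large. Then the laws of $(\Xi,S)$
under $\nu_0$ and $\nu_1$ are within total variation distance $0.06$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:mask}, at a cost of $0.01$ for each value of $\nu$, we may
replace the last column of the design by $\kappa(\Pi Y+Q+W\beta)$. The sample is
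then the same function of $(\Xi,\beta)$ in both cases. The two laws of $\Xi$
differ only in the scale of $Q$, which, given $(W,Y,Z_\parallel)$, is an
isotropic Gaussian in $m$ dimensions. Their relative entropy is
$\frac m2\left((1+\alpha)^2-1-2\log(1+\alpha)\right)\le m\alpha^2=1/400$. By
Pinsker's inequality, they are within $0.04$.
\end{proof}

The next lemma is proved in Appendix~\ref{a:pad}. It uses the observation that
many weak features act like a ridge penalty \citep[see][]{ZSS20}.

\begin{lemma}\label{l:pad}
Let $P$ be a unit Gaussian with $d\le n$ inputs. Append to $x$ a further $D$
independent $\cN(0,D^{-2})$ coordinates, and write $\tilde x$ and $\tilde S$ for
the extended input and sample. As $D\to\infty$,
$\E_{\tilde x}\|\gamma(\tilde x,\tilde S)-\gamma(x,S)\|^2\to0$ in probability.
\end{lemma}

Fix $M$ and $\kappa$, and extend every distribution in this way, with $D\ge n$.
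The extended distributions $\tilde P$ are unit Gaussians, and $h_{\tilde S}$ fits
$\tilde S$ exactly. The new coordinates are independent of everything else, so
Lemma~\ref{l:close} also holds for $(\Xi,\tilde S)$. For each $\beta$ and each
$\nu\in\{\nu_0,\nu_1\}$, Lemma~\ref{l:pad} implies that, in probability,
\begin{equation}\label{e:limits}
R_{\tilde P}(h_{\tilde S})\to\rho(\nu)^2,\qquad
\E_{\tilde x}\Big(\sqrt{V_{\tilde S}(\tilde x)}-\sqrt{V_S(x)}\Big)^2\to0.
\end{equation}
By dominated convergence, this remains true when $\beta$ is random.

Let $D$ be large. Under $\nu_1$, validity and \eqref{e:limits} give
\[
\epsilon(\tilde S,\delta)\ge\Phi\big((\rho(\nu_1)-\alpha/8)_+^2\big)
\]
with probability at least $0.89$. This event is determined by $(\Xi,\tilde S)$,
so it has probability at least $0.83$ under $\nu_0$. Under $\nu_0$ we also have
$L_{\tilde P}(h_{\tilde S})\le\Phi((\rho(\nu_0)+\alpha/8)^2)$ with probability
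$0.99$. The derivative of $\lambda\mapsto\Phi(\lambda^2)$ is bounded below by a
positive constant on $[1/2,2]$. So Lemma~\ref{l:gap} shows that the slack is at
least $\alpha/C$ with probability at least $0.81$. For a bound on the risk, the
same argument applies with $\Phi$ replaced by the identity.

On this event the risk is at most $2$. By Lemma~\ref{l:hotelling} and
$\sigma^2d\le m\le d$, we have $\E_{S,x}V_S(x)\le2$, and Chebyshev's inequality
gives
\[
\Pr_{S,x}[V_S(x)>2]\le\Pr[\chi_d^2>4d/3]+\Pr[\chi_m^2<2m/3]\le36/m.
\]
By Markov's inequality and \eqref{e:limits}, with probability $0.97$ we have both
$\E_{\tilde x}V_{\tilde S}(\tilde x)\le C$ and
$\Pr_{\tilde x}[V_{\tilde S}(\tilde x)>3]\le C/m$. So all the conclusions hold
with probability at least $0.78$ when $\beta$ is random, and therefore for some
fixed $\beta$.

\section{Proof of Theorem~\ref{t:upper}}

In part (b) we have $\tau^2\le2u/(n\sigma^2)$. Both parts are therefore trivial if
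$\tau>1/4$, and we assume that $\tau\le1/4$. Define the following functions of an
example and a sample:
\[
v=\max\{1,|r|,N/\Lambda\},\qquad \psi=\min\{v,\tau^{-1/2}\},\qquad
\omega=\psi/v,\qquad f=\min\{(1-r^2)_+,(2-N/\Lambda)_+\}.
\]
For any such function $\phi$, its population and leave-one-out averages are
\[
\bar\phi(U)=\E_{z\sim P}\,\phi(z,U),\qquad
\hat\phi(S)=\frac1n\sum_{i=1}^n\phi(z_i,S-z_i).
\]
The leave-one-out average of $\psi^2$ is $\hat p(S)$. Let $p(U)$ be its population
average. Both are at least $1$. In this notation,
$\epsilon_\Lambda=1-\hat f+c_3\delta^{-3/2}\tau\hat p^2$. Since $f>0$ forces
$v<2\le\tau^{-1/2}$, we have $0\le f\le\omega\le1$. The definitions also give
\begin{equation}\label{e:basic}
1-\omega\le\tau\psi^2,\qquad
L_P(h_S)\le1-\bar f(S)\le L_P(h_S)+\Pr_z[N(z,S)>\Lambda].
\end{equation}
Our task is to compare $\hat f(S)$ with $\bar f(S)$.

We begin with the effect of adding one example. For examples $a,b$ and a sample
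$U$, let $\gamma$ be the weight of the label $y_b$ in $h_{U+b}(x_a)$, and put
\[
\xi=\xi(a,b,U)=\frac{|\gamma|}{v(a,U+b)}.
\]
For every sample $T$ and every $a$,
\begin{equation}\label{e:row}
\sum_{b\in T}\xi(a,b,T-b)^2\le\frac{N(a,T)^2}{v(a,T)^2}\le\Lambda^2.
\end{equation}
Hence, if $a$, $b$ and the members of $U$ are independent draws from $P$, and
$\phi\ge0$ does not depend on the order of the sample, exchangeability gives
\begin{equation}\label{e:exch}
\E\big[\xi^2\,\phi(a,U+b)\big]\le\frac{\Lambda^2}{|U|+1}\,\E\,\phi(a,U+b).
\end{equation}
We abbreviate $\phi_a=\phi(a,U)$, $\phi_b=\phi(b,U)$ and $\phi_a'=\phi(a,U+b)$. A
prime always means that $U$ is replaced by $U+b$.

\begin{lemma}\label{l:step}
For all $a$, $b$ and $U$, we have $|v_a'-v_a|\le|\gamma|v_b$, and
\[
|\psi_a'-\psi_a|\le\xi v_b\psi_a',\qquad
|\omega_a'-\omega_a|\le\xi\,\frac{v_b}{v_a}\min\{\psi_a,\psi_a'\},\qquad
|f_a'-f_a|\le16\,\xi\,\frac{v_b}{v_a}.
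\]
\end{lemma}
\begin{proof}
We start from the leave-one-out argument of \citet{CW79}. If $y_b=h_U(x_b)$, then
$h_U$ minimizes the squared error on $U+b$, and every minimizer on $U+b$ is a
minimizer on $U$. So $h_{U+b}=h_U$ in this case. Since the prediction is affine in
$y_b$ with slope $\gamma$, in general
\[
r_a'=r_a-\gamma r_b.
\]
This is an identity between linear forms in the labels, and $N$ is the Euclidean
norm of the form $r$. Thus $|N_a'-N_a|\le|\gamma|N_b$. So each of $r$, $N/\Lambda$
and $v$ changes by at most $\Delta=|\gamma|v_b=\xi v_a'v_b$.

As functions of $v$, $\psi$ is nondecreasing and $\omega$ is nonincreasing. So
$\psi_a/\psi_a'$ lies between $1$ and $v_a/v_a'$, which gives the bound for $\psi$.
Let $s\le t$ be the numbers $v_a,v_a'$ in increasing order. Then
\[
|\omega_a'-\omega_a|=\frac{\psi(s)}s-\frac{\psi(t)}t
\le\psi(s)\frac{t-s}{st}\le\psi(s)\frac\Delta{v_av_a'},
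\]
which is the bound for $\omega$. For $f$ we may assume that $s\le2$, since
otherwise $f_a=f_a'=0$. The function $f$ is $2$-Lipschitz in $(r,N/\Lambda)$ for the
maximum norm. So, if $t\le4$, then $st|f_a'-f_a|\le16\Delta$. If $t>4$, then
$\Delta\ge t-s\ge t/2$, and $st|f_a'-f_a|\le2t\le4\Delta$.
\end{proof}

The next lemma is the main estimate. The covariance identity \eqref{e:cov} in its
proof is the one used for second-moment bounds for uniformly stable algorithms
\citep{FV18,BKZ20}. Here the factors $v_b/v_a$ cancel, so no stability assumption is
needed.

\begin{lemma}\label{l:ratio}
For every $P$, and $S\sim P^n$,
\[
\E\,\frac{|\hat f(S)\bar\omega(S)-\hat\omega(S)\bar f(S)|}{\sqrt{p(S)}}\le C\tau.
\]
\end{lemma}
\begin{proof}
Put $A(U)=\bar\omega(U)/\sqrt{p(U)}$ and $F(U)=\bar f(U)/\sqrt{p(U)}$, and define
$\eta=\eta(b,U)\ge0$ by
\[
\eta^2=\E_z\Big[\xi(z,b,U)^2\Big(1+\frac{\psi(z,U+b)^2}{p(U+b)}\Big)\Big].
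\]
By \eqref{e:exch}, $\E\eta^2\le2\Lambda^2/(|U|+1)$. Lemma~\ref{l:step} and the
triangle inequality in $L^2(P)$ give $|\sqrt{p'}-\sqrt p|\le\eta v_b\sqrt{p'}$, that
is,
\[
\Big|\frac1{\sqrt{p'}}-\frac1{\sqrt p}\Big|\le\frac{\eta v_b}{\sqrt p}.
\]
Lemma~\ref{l:step} also gives $|\bar\omega'-\bar\omega|\le\eta v_b$ and
$|\bar f'-\bar f|\le16\eta v_b$. Writing
$A'-A=\bar\omega'(1/\sqrt{p'}-1/\sqrt p)+(\bar\omega'-\bar\omega)/\sqrt p$, and
similarly for $F$, we obtain
\begin{equation}\label{e:AF}
|A'-A|+|F'-F|\le\frac{19\,\eta v_b}{\sqrt p}.
\end{equation}

Now let
\[
g(z,U)=f(z,U)A(U)-\omega(z,U)F(U).
\]
Then $|g|\le1$, and $\E_zg(z,U)=0$ for every $U$. We have
\[
g_a'-g_a=(f_a'-f_a)A'-(\omega_a'-\omega_a)F'+f_a(A'-A)-\omega_a(F'-F).
\]
For the first two terms, use Lemma~\ref{l:step}, $\psi_a'\ge1$ and
$A',F'\le1/\sqrt{p'}$. For the last two, use \eqref{e:AF} and
$f_a\le\omega_a=\psi_a/v_a$. This gives
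\begin{equation}\label{e:X}
|g_a'-g_a|\le\frac{v_b}{v_a}\,H(a,b,U),\qquad\text{where }
H(a,b,U)=17\,\frac{\xi\psi_a'}{\sqrt{p'}}+19\,\frac{\eta\psi_a}{\sqrt p}.
\end{equation}

Let $U\sim P^{n-2}$, and let $a,b\sim P$ be independent of $U$ and of each other. By
\eqref{e:exch}, $\E[\xi^2\psi_a'^2/p']\le\Lambda^2/(n-1)$. Since $\eta$ does not
depend on $a$, we have $\E[\eta^2\psi_a^2/p]=\E\eta^2$. So $\E H^2\le C\tau^2$. Next,
\begin{equation}\label{e:cov}
\E[g(a,U+b)\,g(b,U+a)]
=\E\big[(g(a,U+b)-g(a,U))\,(g(b,U+a)-g(b,U))\big],
\end{equation}
because each of the three additional products on the right vanishes when averaged
over $a$ or over $b$. Apply \eqref{e:X} to both factors. The ratios $v_b/v_a$ and
$v_a/v_b$ cancel, so \eqref{e:cov} is at most
\[
\E[H(a,b,U)H(b,a,U)]\le\E H^2\le C\tau^2.
\]
Hence $G=\frac1n\sum_ig(z_i,S-z_i)$ satisfies $\E G^2\le1/n+C\tau^2\le C\tau^2$.

The quantity in the lemma is $|\hat f(S)A(S)-\hat\omega(S)F(S)|$. The expression
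inside the absolute value is obtained from $G$ by replacing $A(S-z_i)$ and $F(S-z_i)$
with $A(S)$ and $F(S)$. By \eqref{e:AF} and $f\le\omega=\psi/v$, this changes the
$i$th summand by at most
\[
19\,\eta(z_i,S-z_i)\,\frac{\psi(z_i,S-z_i)}{\sqrt{p(S-z_i)}}.
\]
By the Cauchy--Schwarz inequality, the expectation of this is at most
$19\sqrt2\,\tau$.
\end{proof}

The normalizer $p(S)$ is not observable. The next two lemmas compare it with
$\hat p(S)$. The first is used for validity: it says that a sample is unlikely to look
much better behaved than it is. Its proof counts over $n+1$ exchangeable examples, in
the spirit of the analysis of the jackknife+ \citep{BCRT21}.

\begin{lemma}\label{l:link1}
For every $P$ and $t\ge1$, we have $\E[p(S)\one\{\hat p(S)\le t\}]\le12t$.
\end{lemma}
\begin{proof}
For a sample $T$ of size $n+1$, let $I=\{a\in T:\hat p(T-a)\le t\}$. By
exchangeability, it suffices to show that, for every $T$,
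\[
\sum_{a\in I}\psi(a,T-a)^2\le12nt.
\]
This is clear if $|I|\le12\tau nt$, because $\psi^2\le1/\tau$. So suppose that
$|I|>12\tau nt$.

Fix $a\in I$. Call $b\in T-a$ {\em influential} if $\xi(a,b,U)v(b,U)>1/2$, where
$U=T-a-b$. An influential $b$ has $v(b,U)>\tau^{-1/2}$ or $\xi(a,b,U)^2>\tau/4$. Since
$\hat p(T-a)\le t$, the first holds for at most $\tau nt$ examples. By \eqref{e:row},
the second holds for at most $4\Lambda^2/\tau=4\tau n$ examples. As $\tau n\ge1$, at
least $|I|-6\tau nt\ge|I|/2$ members $b$ of $I$ other than $a$ are not influential.
For each of them, Lemma~\ref{l:step} gives $\psi(a,T-a)\le2\psi(a,T-a-b)$. Summing
over $a\in I$,
\[
\frac{|I|}2\sum_{a\in I}\psi(a,T-a)^2
\le4\sum_{b\in I}\sum_{a\in T-b}\psi(a,T-a-b)^2
=4n\sum_{b\in I}\hat p(T-b)\le4|I|nt.\qedhere
\]
\end{proof}

The reverse comparison is used for tightness. It allows us to assume good behavior
only at the sample size $n$, and only for the sample that was drawn.

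\begin{lemma}\label{l:link2}
For every $P$ and $t\ge1$, we have $\E[\hat p(S)\one\{p(S)\le t\}]\le17t$.
\end{lemma}
\begin{proof}
Let $U\sim P^{n-1}$ and $a,b\sim P$ be independent. Put $\Gamma=\{z:p(U+z)\le t\}$ and
$\mu=P(\Gamma)$. The expectation in the lemma equals $\E[\psi_b^2\one\{b\in\Gamma\}]$.
Since $\psi^2\le1/\tau$, the event $\mu\le\tau$ contributes at most $1$.

Put $J_{ab}=4\psi(a,U+b)^2(1+\xi(a,b,U)^2/\tau)$. We claim that $\psi_a^2\le J_{ab}$
whenever $v_a\ge v_b$. If $|\gamma|\le1/2$, then Lemma~\ref{l:step} gives
$v_a\le v_a'+v_a/2$, so $\psi_a\le2\psi_a'$. If $v_a'\ge\tau^{-1/2}$, then
$\psi_a\le\psi_a'$. In the remaining case, $\xi\psi_a'=|\gamma|>1/2$, so
$J_{ab}>1/\tau\ge\psi_a^2$. This proves the claim. It follows that
$\psi_b^2\le J_{ab}+J_{ba}$ always.

By the symmetry between $a$ and $b$, the event $\mu>\tau$ therefore contributes
\begin{align*}
\E\Big[\frac{\one\{\mu>\tau\}}\mu\one\{a,b\in\Gamma\}\psi_b^2\Big]
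&\le2\,\E\Big[\frac{\one\{\mu>\tau\}}\mu\one\{b\in\Gamma\}J_{ab}\Big]\\
&\le8\,\E\Big[\frac{\one\{\mu>\tau\}}\mu\one\{b\in\Gamma\}\,p'\Big]
 +\frac8{\tau^2}\,\E\big[\xi^2\psi_a'^2\one\{p'\le t\}\big].
\end{align*}
The first term is at most $8t$, since $p'\le t$ when $b\in\Gamma$. The second is at
most $8t$ by \eqref{e:exch}.
\end{proof}

We can now finish the proof. Splitting the range of $\hat p\ge1$ into dyadic intervals
and applying Lemma~\ref{l:link1} gives
\[
\E\big[p(S)/\hat p(S)^2\big]\le\sum_{j\ge0}4^{-j}\cdot12\cdot2^{j+1}=48.
\]
So, by Markov's inequality and Lemma~\ref{l:ratio}, with probability at least
$1-\delta$ we have both $p\le96\hat p^2/\delta$ and
$|\hat f\bar\omega-\hat\omega\bar f|\le C\tau\sqrt p/\delta$. Also,
\[
\hat f-\bar f=(\hat f\bar\omega-\hat\omega\bar f)
 +\hat f(1-\bar\omega)-\bar f(1-\hat\omega).
\]
By \eqref{e:basic}, on the same event,
\begin{equation}\label{e:final}
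|\hat f-\bar f|\le\frac{C\tau\sqrt p}\delta+\tau p+\tau\hat p
\le\frac{c_3\tau\hat p^2}{\delta^{3/2}}
\end{equation}
for a suitable constant $c_3$. Then $L_P(h_S)\le1-\bar f\le\epsilon_\Lambda(S,\delta)$,
which proves part (a).

For part (b), the noise assumption gives $N(z,S)^2\le1+V_S(x)/\sigma^2$. So
$N(z,S)>\Lambda$ implies $V_S(x)>u$, and every $B$-good sample satisfies
\[
p(S)\le1+B+\frac{1+B/\sigma^2}{1+u/\sigma^2}\le3B.
\]
By Lemma~\ref{l:link2} and Markov's inequality, the probability that $S$ is $B$-good
and $\hat p(S)>51B/\delta$ is at most $\delta$. On the event \eqref{e:final}, the
inequalities \eqref{e:basic} give
\[
\epsilon_\Lambda(S,\delta)-L_P(h_S)
\le\Pr_x[V_S(x)>u]+\frac{2c_3\tau\hat p^2}{\delta^{3/2}}.
\]
Substituting $\hat p\le51B/\delta$ and $\tau^2\le2u/(n\sigma^2)$ proves part (b).

\appendix

\section{Proof of Lemma~\ref{l:pad}}\label{a:pad}

Let $X\in\R^{n\times d}$ be the original design, let $J\in\R^{n\times D}$ contain the
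new coordinates of the training inputs, and write $\tilde x=(x,j)$. By the law of
large numbers, $H=DJJ^\top$ tends to $I_n$ in probability. For $D\ge n$, the extended
Gram matrix $K=XX^\top+H/D$ is almost surely invertible, and
\[
\gamma(\tilde x,\tilde S)=K^{-1}Xx+K^{-1}Jj,\qquad
\gamma(x,S)=X(X^\top X)^{-1}x.
\]
Since $KH^{-1}X=X(X^\top H^{-1}X+I_d/D)$ and $X$ has full column rank,
\[
K^{-1}X=H^{-1}X\,(X^\top H^{-1}X+I_d/D)^{-1}\to X(X^\top X)^{-1}
\]
in probability. Since $JJ^\top\preceq K$,
\[
\E_j\|K^{-1}Jj\|^2=D^{-2}\,\tr(K^{-1}JJ^\top K^{-1})
\le D^{-2}\,\tr(K^{-1})\le D^{-1}\,\tr(H^{-1}),
\]
which tends to zero in probability. As $\E\|x\|^2$ is finite, these two limits prove
the lemma.

\end{document}
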